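# Approximability of smallest explanations of classifier decisions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Research highlight 1: a dichotomy for approximating minimum-cardinality explanations, covering every finite language of rational-valued functions on every finite domain. Either a constant factor is achievable, or the problem is as hard to approximate as Smallest $m$-Edge Subgraph.
- Research highlight 2: abductive and contrastive explanations have different boundaries. The former are approximable when the minimisers of the score always form a Cartesian product, and the latter when every local minimum is global.

## Abstract

Cooper and Marques-Silva showed that smallest explanations of a threshold classifier are easy to find when its score is modular, and NP-hard for every proper extension of the modular functions. We ask which languages of score functions allow explanations that are within a constant factor of the smallest. We answer this for all finite rational-valued languages over finite domains. For each kind of explanation there is a single obstruction on two features, detectable by linear programming. In its absence, the effect of any set of features is within a constant factor of the sum of their separate effects, and a primal-dual algorithm achieves a constant ratio. In its presence, there is an approximation-preserving reduction from Smallest $m$-Edge Subgraph, which excludes the ratio $2^{(\log n)^{1-\varepsilon}}$ under the Almost-Exponential Time Hypothesis. Neither monotonicity nor submodularity guarantees approximability, but strict monotonicity does. Finally, an approximation scheme for any non-modular language would yield an additive approximation scheme for Densest $k$-Subgraph on graphs of bounded degree.

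*Keywords:* explanations, approximation algorithms, dichotomy, weighted constraint satisfaction

## 1. Introduction: Nearly smallest explanations

A formal explanation of a decision is a set of features that either guarantees the decision or is enough to overturn it [1, 2, 3]. Cooper and Marques-Silva [4] studied explanations of threshold classifiers whose score is a sum of functions from a fixed language $\mathcal L$. For finding some subset-minimal explanation they obtained large tractable classes, such as monotone functions and, for positive decisions, submodular functions. For finding a smallest explanation they obtained only one, the modular functions (sums of unary functions). They proved NP-hardness for every proper extension of that class, and for every non-modular $\{0,1\}$-valued boolean language closed under fixing arguments.

Much lies between these two problems. A subset-minimal explanation can be far longer than necessary, while a user seldom needs the exact optimum. We therefore ask: *which interactions between features can a score contain if its decisions are to be explained with at most a constant times the necessary number of features?*

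**Definition 1.** Let $\kappa:D^n\to\{0,1\}$, $\mathbf a\in D^n$ and $S\subseteq\{1,\dots,n\}$. The set $S$ is a *weak abductive explanation* (weak AXp) if $\kappa(\mathbf x)=\kappa(\mathbf a)$ for every $\mathbf x$ that agrees with $\mathbf a$ on $S$. It is a *weak contrastive explanation* (weak CXp) if $\kappa(\mathbf x)\ne\kappa(\mathbf a)$ for some $\mathbf x$ that agrees with $\mathbf a$ outside $S$. An AXp or CXp is a subset-minimal set of the corresponding kind.

**Example 1.** A lender accepts an application when its score exceeds $t$. The score is $\sum_{ij\in E}h(x_i,x_j)$, where $E$ is the edge set of a graph on boolean attributes. Consider an accepted applicant with $\mathbf a=(1,\dots,1)$.

If $h=f_{\rm OR}$, a weak AXp is a set of vertices touching more than $t$ edges. Finding a smallest one is Partial Vertex Cover, which has a 2-approximation [5]. A weak CXp is a set of vertices containing both ends of at least $|E|-t$ edges. Finding a smallest one is Smallest $m$-Edge Subgraph, which is believed to have no constant-factor approximation [6]. If $h=f_{\rm AND}$, the two problems trade places. If $h(x,y)=x+y+xy$, we shall see that both are approximable.

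We show that the two behaviours in Example 1 are the only ones. Consider the nonnegative combinations of functions from $\mathcal L$, possibly with some arguments fixed. Smallest AXp's of positive decisions have a constant-factor approximation if the minimisers of each combination form a Cartesian product. Smallest CXp's have one if each local minimum of each combination is global. When the relevant condition fails, the problem is as hard as Smallest $m$-Edge Subgraph. The two conditions are independent, although the tractable classes for the two kinds of explanation coincide in [4].

The main step is quantitative. Each condition speaks only of exact optima, yet each forces the score to be additive up to a constant factor that does not depend on the number of features, the scopes or the weights.

Earlier results on approximating explanations of individual decisions are mostly negative. They concern shortest implicants [7], probabilistic explanations [8] and counterfactuals [9]. The closest work is that of Bassan, Huang and Katz [10]. They treat explanation as a covering problem for a value function, obtain guarantees for *global* explanations from its submodularity or supermodularity, and prove inapproximability for explanations of a single decision. Exact problems for additive models are studied in [11]. Language classifications have been developed for minimising a sum of cost functions exactly [12] and, partially, for approximating its minimum [13]. These concern the value of the score rather than the size of an explanation. To our knowledge, the approximability of explanations has not been classified by language before.

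Section 2 introduces the two obstructions, and Section 3 describes the languages that avoid them. Section 4 proves approximate additivity, which Section 5 turns into an algorithm. Section 6 completes the dichotomy, Section 7 treats approximation schemes, and Section 8 concludes.

## 2. Definitions

Fix a finite domain $D$. A *language* $\mathcal L$ is a finite nonempty set of rational-valued functions on $D$, with arities between 1 and $r$. After scaling, we assume that all values are integers. As in [4], $\mathcal T_{\mathcal L}$ is the family of classifiers with $\kappa(\mathbf x)=1$ iff $f(\mathbf x)>t$, where $t$ is an integer and

$$f(\mathbf x)=\sum\nolimits_j w_j\,f_j(\mathbf x[\sigma_j]),\qquad f_j\in\mathcal L. \tag{1}$$

Each scope $\sigma_j$ is a list of distinct features. (To allow repetitions, add to $\mathcal L$ the functions obtained by identifying arguments.) Our algorithms accept positive integer weights $w_j$ written in binary. Our reductions use polynomially bounded weights, so they also apply to unweighted sums.

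MinCardAXp$^+(\mathcal T_{\mathcal L})$ and MinCardCXp$^+(\mathcal T_{\mathcal L})$ ask for a smallest AXp or CXp of a decision $f(\mathbf a)>t$, given that one exists. The superscript $-$ refers to decisions $f(\mathbf a)\le t$. Since this inequality means $-f(\mathbf a)>-t-1$, negative decisions for $\mathcal L$ are positive decisions for $-\mathcal L=\{-g:g\in\mathcal L\}$. We therefore work with positive decisions.

Define the two *value functions*

$$G(S)=\min\{f(\mathbf x):x_i=a_i\text{ for } i\in S\},\qquad H(S)=f(\mathbf a)-\min\{f(\mathbf x):x_i=a_i\text{ for } i\notin S\}.$$

Both are non-decreasing. A set $S$ is a weak AXp iff $G(S)\ge t+1$, and a weak CXp iff $H(S)\ge f(\mathbf a)-t$.

Let $\mathcal L^*$ be the closure of $\mathcal L$ under fixing arguments, which is again finite. We do not assume that $\mathcal L=\mathcal L^*$. Let $\langle\mathcal L\rangle$ consist of all sums (1) with $f_j\in\mathcal L^*$ and nonnegative rational weights, plus an arbitrary rational constant. This family is closed under addition, nonnegative rational scaling and fixing arguments.

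We write $\mathbf x[i\to b]$ for $\mathbf x$ with its $i$th entry replaced by $b$, and put

$$\partial_i f(\mathbf x,b)=f(\mathbf x[i\to b])-f(\mathbf x).$$

A point $\mathbf x$ is a *local minimum* if all these differences are nonnegative. It is a *strict* local minimum if they are positive whenever $b\ne x_i$. A *minimiser* is a global minimum. A *path* is a sequence of points in which each step changes one feature. A *box* is a Cartesian product of subsets of $D$.

**Definition 2.** Let $h\in\langle\mathcal L\rangle$ be binary, and let $p,p',q,q'\in D$ satisfy

$$h(p,q)=h(p',q)=h(p,q').$$

We call $h$ a *spike* if $(p,q)$ is a minimiser and $h(p',q')>h(p,q)$. We call $h$ a *pit* if $(p,q)$ is a local minimum and $h(p',q')<h(p,q)$. The language *has* a spike or a pit if $\langle\mathcal L\rangle$ contains one.

Thus $f_{\rm AND}$ is a spike and $f_{\rm OR}$ is a pit. For fixed $p,p',q,q'$, the conditions are linear in the weights of $h$. Hence $O(|D|^4)$ linear programs decide whether $\mathcal L$ has a spike or a pit, in time polynomial in the size of its tables.

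## 3. Languages without spikes or pits

Let $U$ be the set of unary members of $\mathcal L^*$, and let $\Phi(b)=(v(b))_{v\in U}$. Every unary function in $\langle\mathcal L\rangle$ is an affine function of $\Phi$. Values with the same image under $\Phi$ are interchangeable in every argument of every $f\in\langle\mathcal L\rangle$. Keeping one representative of each class affects none of the problems or properties that we consider, so we assume that $\Phi$ is injective.

We can then fix a combination $u$ of all members of $U$, with strictly positive rational coefficients, that is injective on $D$. Indeed, the coefficients need only avoid finitely many hyperplanes.

Adapting a standard notion for valued constraints [12], we define the *core* $K$ as the set of values that are the unique minimiser of some unary function in $\langle\mathcal L\rangle$.

**Proposition 1.** *Let $f\in\langle\mathcal L\rangle$ have arity $n$.*

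*(a) From every point there is a path to $K^n$ along which $f$ never increases.*

*(b) Every strict local minimum of $f$ lies in $K^n$.*

*(c) Some minimiser $\mathbf z$ of $f$ is a strict local minimum of $f_\varepsilon=f+\varepsilon\sum_i u(x_i)$ for all small $\varepsilon>0$.*

*Proof.* Every unary $v\in\langle\mathcal L\rangle$ has a minimiser in $K$, namely the unique minimiser of $v+\varepsilon u$ for small $\varepsilon$. Fixing all features but one leaves such a unary function, so we can move the features into $K$ one at a time. This gives (a). Part (b) follows from the definition of $K$.

For (c), take a minimiser $\mathbf z$ for which $\sum_i u(z_i)$ is least. A neighbour of $\mathbf z$ either has a larger value of $f$, or is a minimiser and, since $u$ is injective, has a larger value of $\sum_i u(x_i)$. □

**Proposition 2.** *If some $f\in\langle\mathcal L\rangle$ is not modular on $K^n$, then $\mathcal L$ has both a spike and a pit.*

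*Proof.* Consider the polyhedron $P=\operatorname{conv}\Phi(D)+\mathbb R^U_{\ge0}$. Each bounded face of $P$ is the set of minimisers of a rational linear form with strictly positive coefficients. The vertices of $P$ are exactly the points $\Phi(c)$ with $c\in K$, because a unique minimiser over $D$ survives a small positive perturbation of the coefficients. The vertices and bounded edges of a pointed polyhedron form a connected graph.

A function on a product set is modular iff all its mixed second differences vanish. By fixing all but two arguments of $f$, we therefore obtain a binary $h\in\langle\mathcal L\rangle$ and $p,p',q,q'\in K$ with

$$\delta=h(p',q')-h(p',q)-h(p,q')+h(p,q)\ne0 .$$

This expression telescopes along a walk from $p$ to $p'$ in the graph of $P$, and likewise along a walk from $q$ to $q'$. So we may assume that $[\Phi(p),\Phi(p')]$ and $[\Phi(q),\Phi(q')]$ are edges of $P$. Let $v$ and $v'$ be strictly positive combinations of $U$ that expose these edges, shifted to have minimum 0. Put

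$$g(x,y)=h(x,y)-h(x,q)-h(p,y)+h(p,q)+M\big(v(x)+v'(y)\big).$$

For large $M$ we have $g\in\langle\mathcal L\rangle$, since $Mv$ and $Mv'$ absorb the two negated unary terms. For large $M$ we also have $g(x,y)>0$ unless $v(x)=v'(y)=0$. In that case

$$\Phi(x)=(1-s)\Phi(p)+s\Phi(p'),\qquad \Phi(y)=(1-s')\Phi(q)+s'\Phi(q')$$

for some $s,s'\in[0,1]$. Each row and column of $h$ is affine in $\Phi$, so $g(x,y)=\delta ss'$.

Moreover, $g(x,q)=Mv(x)\ge0$ and $g(p,y)=Mv'(y)\ge0$. Thus $g$ is a spike if $\delta>0$ and a pit if $\delta<0$. Exchanging $p$ and $p'$ reverses the sign of $\delta$, so both occur. □

**Corollary 1.** *Suppose that $\mathcal L$ has no spike or has no pit, and let $f\in\langle\mathcal L\rangle$. Then every point has a non-increasing path to a minimiser of $f$, every strict local minimum is a minimiser, and $f$ can be minimised in polynomial time.*

*Proof.* By Proposition 1(a), the minimum is attained in $K^n$. There $f$ is modular by Proposition 2, so the features can be optimised separately. The claims now follow from Proposition 1(a) and (b). □

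**Proposition 3.** *$\mathcal L$ has no spike iff the minimisers of every $f\in\langle\mathcal L\rangle$ form a box.*

*Proof.* The minimisers of a spike do not form a box. Conversely, suppose that there is no spike, and let $O$ be the set of minimisers of $f$. By Proposition 2, $O\cap K^n$ is a box. With Proposition 1(a), this shows that any two points of $O$ are joined by a path in $O$.

For $\mathbf x\in O$, let $B_i(\mathbf x)=\{b:\mathbf x[i\to b]\in O\}$. Suppose that $\mathbf x,\mathbf x'\in O$ differ only in feature $j$. Clearly $B_j(\mathbf x)=B_j(\mathbf x')$. If $B_i(\mathbf x)\ne B_i(\mathbf x')$ for some $i\ne j$, then fixing all features except $i$ and $j$ gives a spike. Hence each $B_i$ is constant on $O$. It follows that $O\subseteq\prod_iB_i$, and changing one feature at a time gives the reverse inclusion. □

**Proposition 4.** *$\mathcal L$ has no pit iff every local minimum of every $f\in\langle\mathcal L\rangle$ is a minimiser.*

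*Proof.* A pit has a local minimum that is not a minimiser. Conversely, suppose that there is no pit but some $f$ has such a local minimum. Follow a non-increasing path from it to a minimiser. The value eventually drops, so the path contains a local minimum $\mathbf y$ followed by a point $\mathbf y'=\mathbf y[i\to p']$ that is not a local minimum. Necessarily $f(\mathbf y')=f(\mathbf y)$, and an improving change at $\mathbf y'$ concerns a feature $j\ne i$.

Fix the other features as in $\mathbf y$ to obtain a binary function $h$, and put $(p,q)=(y_i,y_j)$. Then $(p,q)$ is a local minimum of $h$, we have $h(p',q)=h(p,q)$, and $v(b)=h(p',b)-h(p',q)$ is negative for some $b$. Let

$$\lambda=\min_{b:\,v(b)<0}\frac{h(p,b)-h(p,q)}{-v(b)}\ \ge 0,$$

and let $q'$ attain this minimum. The function $g(x,y)=h(x,y)+\lambda v(y)$ belongs to $\langle\mathcal L\rangle$.

We have $g(\cdot,q)=h(\cdot,q)$. By the choice of $\lambda$, $g(p,b)\ge g(p,q)$ for all $b$, with equality at $b=q'$. Finally, $g(p',q')-g(p',q)=(1+\lambda)v(q')<0$. So $g$ is a pit, a contradiction. □

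## 4. Approximate additivity

For nonnegative numbers, write $A\approx_C B$ if $A\le CB$ and $B\le CA$. We use the following elementary fact, a relative of Hoffman's error bound [14].

> (∗) If two rational linear forms are nonnegative on a rational polyhedral cone and vanish at the same rational points of it, then they are within a constant factor of each other on the cone.

To see this, compare the forms on a finite set of rational generators.

Applied directly to Propositions 3 and 4, (∗) would give constants that depend on $n$. We remove this dependence by compressing each instance to a bounded number of features.

Let $\tau$ map the features onto a set $\Theta$ of *types*. If $\mathbf x$ is constant on each type, let $\hat{\mathbf x}\in D^{\Theta\times\mathbb Z_r}$ assign to $(s,d)$ the value of $\mathbf x$ on type $s$.

**Proposition 5.** *For every $f\in\langle\mathcal L\rangle$ and every $\tau$, there is an $F\in\langle\mathcal L\rangle$ on the features $\Theta\times\mathbb Z_r$ such that, whenever $\mathbf x$ is constant on each type,*

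$$F(\hat{\mathbf x})=f(\mathbf x),\qquad \partial_{(s,d)}F(\hat{\mathbf x},b)=\frac1r\sum_{i:\,\tau(i)=s}\partial_if(\mathbf x,b)\quad\text{for all } s,d,b. \tag{2}$$

*Proof.* Replace each term $g(x_{i_1},\dots,x_{i_k})$ of $f$ by

$$\frac1r\sum_{c\in\mathbb Z_r}g\big(X_{\tau(i_1),c+1},\dots,X_{\tau(i_k),c+k}\big).$$

The features in each new scope are distinct because $k\le r$. The first identity is immediate.

Now change $X_{s,d}$. For each position $j$ with $\tau(i_j)=s$, exactly one of the $r$ copies has $X_{s,d}$ in position $j$, and no other argument of that copy changes. Summing over positions and terms gives the second identity. □

In particular, if a strict local minimum $\mathbf z$ of $f$ is constant on each type, then $\hat{\mathbf z}$ is a strict local minimum of $F$. Under the hypothesis of Corollary 1, it is therefore a *global* minimum of $F$.

**Proposition 6.** *If $\mathcal L$ has no spike, there is a constant $C$ such that every $f\in\langle\mathcal L\rangle$ has a minimiser $\mathbf z$ with*

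$$f(\mathbf x)-f(\mathbf z)\ \approx_C\ \sum\nolimits_i\partial_if(\mathbf z,x_i)\qquad\text{for all }\mathbf x. \tag{3}$$

*Proof.* Take $\mathbf z$ from Proposition 1(c). It suffices to prove (3) for $f_\varepsilon$, with $C$ depending only on $\mathcal L$, and then let $\varepsilon\to0$. So assume that $\mathbf z$ is a strict local minimum of $f$.

Given $\mathbf x$, use the types $\tau(i)=(z_i,x_i)$, so that $\Theta\subseteq D^2$. There are only finitely many ways to apply a member of $\mathcal L^*$ to features from $\Theta\times\mathbb Z_r$. Write $F_w$ for the sum of these terms with weight vector $w\ge0$. The vectors $w$ for which $\hat{\mathbf z}$ minimises $F_w$ form a rational polyhedral cone. On this cone the linear forms

$$A(w)=F_w(\hat{\mathbf x})-F_w(\hat{\mathbf z}),\qquad B(w)=\sum\nolimits_j\partial_jF_w(\hat{\mathbf z},\hat x_j)$$

are nonnegative.

We have $A(w)=0$ iff $\hat{\mathbf x}$ is a minimiser, and $B(w)=0$ iff every $\hat{\mathbf z}[j\to\hat x_j]$ is a minimiser. These conditions are equivalent by Proposition 3. Hence $A\approx_CB$ on the cone, by (∗). The cone and the forms are determined by $\mathcal L$ and $\Theta$. There are finitely many choices of $\Theta$, so one constant serves for all of them.

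Up to an additive constant, the function $F$ of Proposition 5 equals $F_w$ for some $w$ in the cone. By (2), $A(w)$ and $B(w)$ are then the two sides of (3). □

For the contrastive case, let $\gamma_i(f,\mathbf y)=-\min_b\partial_if(\mathbf y,b)\ge0$ be the largest decrease obtainable by changing feature $i$ alone.

**Proposition 7.** *If $\mathcal L$ has no pit, there is a constant $C$ such that for all $f\in\langle\mathcal L\rangle$ and all $\mathbf y$,*

$$f(\mathbf y)-\min f\ \approx_C\ \sum\nolimits_i\gamma_i(f,\mathbf y). \tag{4}$$

*Proof.* Both sides are continuous in $f$, so we may again assume that $f$ has a strict local minimum $\mathbf z$. It is a minimiser by Corollary 1. Let $b_i$ minimise $\partial_if(\mathbf y,\cdot)$, and use the types $\tau(i)=(z_i,y_i,b_i)\in D^3$.

Consider the cone of vectors $w\ge0$ such that $\hat{\mathbf z}$ minimises $F_w$ and $\hat b_j$ minimises $\partial_jF_w(\hat{\mathbf y},\cdot)$ for every $j$. On this cone the linear forms

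$$A(w)=F_w(\hat{\mathbf y})-F_w(\hat{\mathbf z}),\qquad B(w)=-\sum\nolimits_j\partial_jF_w(\hat{\mathbf y},\hat b_j)$$

are nonnegative. The first vanishes iff $\hat{\mathbf y}$ is a minimiser, and the second iff $\hat{\mathbf y}$ is a local minimum. By Proposition 4 and (∗), $A\approx_CB$, with one constant for the finitely many sets $\Theta\subseteq D^3$.

By (2) and Corollary 1, the weight vector of the function $F$ of Proposition 5 lies in this cone. At that vector, $A$ and $B$ are the two sides of (4). □

Call a non-decreasing set function $V$ *$\alpha$-additive*, where $\alpha\ge1$, if for all disjoint $S$ and $T$,

$$V(S\cup T)-V(S)\ \approx_\alpha\ \sum_{i\in T}\big(V(S\cup\{i\})-V(S)\big).$$

The two inequalities bound the submodularity ratio [15] and its supermodular counterpart [16].

**Theorem 1.** *For each language $\mathcal L$ there is a constant $\alpha$ with the following properties. If $\mathcal L$ has no spike, then $G$ is $\alpha$-additive for every instance. If $\mathcal L$ has no pit, then $H$ is $\alpha$-additive for every instance.*

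*Proof.* Fix $S$. It suffices to find numbers $\omega_i\ge0$, independent of $T$, with $V(S\cup T)-V(S)\approx_C\sum_{i\in T}\omega_i$. Applying this also to singletons then gives $\alpha=C^2$.

For $G$, fix the features of $S$ to their values in $\mathbf a$ and apply Proposition 6 to the resulting function. Put $\omega_i=\partial_if(\mathbf z,a_i)$. Now minimise both sides of (3) over the points that agree with $\mathbf a$ on $T$. The two minima are $G(S\cup T)-G(S)$ and $\sum_{i\in T}\omega_i$.

For $H$, let $\mathbf y$ attain the minimum in the definition of $H(S)$. Put $\omega_i=\gamma_i(f,\mathbf y)$, which is zero for $i\in S$. Fix the features outside $S\cup T$ to their values in $\mathbf a$ and apply Proposition 7 at $\mathbf y$. The two sides of (4) become $H(S\cup T)-H(S)$ and $\sum_{i\in T}\omega_i$. □

## 5. Tractability of finding a nearly smallest explanation

We use the primal-dual algorithm with reverse deletion that Fujito [17] gave for submodular set cover (see also [5]). Its analysis goes through with $\alpha$-additivity in place of submodularity. It also allows each feature $i$ to have a rational cost $c_i\ge0$. For a vector $c$, write $c(S)=\sum_{i\in S}c_i$.

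**Proposition 8.** *Let $V$ be an integer-valued $\alpha$-additive function that can be evaluated in polynomial time, and let $\theta\le V(\{1,\dots,n\})$ be an integer. In polynomial time one can find a subset-minimal set $X$ with $V(X)\ge\theta$ whose cost is at most $\alpha(\alpha+1)$ times the optimum.*

*Proof.* Call a set feasible if its value is at least $\theta$. The algorithm is:

```
S ← ∅ ;  p ← c
while V(S) < θ :
    R ← θ − V(S)
    m_i ← min( V(S ∪ {i}) − V(S), R )   for every feature i
    choose i with m_i > 0 minimising p_i / m_i ; call this ratio y
    p ← p − y·m ;  S ← S ∪ {i}
for each i in S, in reverse order of insertion :
    if V(S \ {i}) ≥ θ then S ← S \ {i}
return X = S
```

Let $S_j,R_j,m^j,y_j$ be the values in round $j$, before the insertion. Let $Y$ be any feasible set. Since $V(S_j\cup Y)-V(S_j)\ge R_j$, the marginal values of the elements of $Y$ sum to at least $R_j/\alpha$. Truncating them at $R_j$ preserves this bound, so

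$$m^j(Y)\ge R_j/\alpha. \tag{5}$$

In particular, there is always a feature to choose. There are at most $n$ rounds. Each multiplies the common denominator of $p$ by one integer $m_i$, so the running time is polynomial. The output is feasible, and it is subset-minimal because $V$ is non-decreasing.

Let $T=X\setminus S_j$, which is nonempty, and pick $i\in T$. When $i$ was tested for deletion, the current set still contained $S_j\cup X$. The test failed, so $V(S_j\cup(T\setminus\{i\}))<\theta$. By $\alpha$-additivity, $m^j(T\setminus\{i\})\le\alpha R_j$. Also $m^j_i\le R_j$, and $m^j$ vanishes on $S_j$. Hence

$$m^j(X)\le(\alpha+1)R_j. \tag{6}$$

The vector $p$ stays nonnegative and is zero on inserted features. Thus $c_i\ge\sum_jy_jm^j_i$ for all $i$, with equality for $i\in X$. By (5) and (6),

$$c(X)=\sum_jy_j\,m^j(X)\le\alpha(\alpha+1)\sum_jy_j\,m^j(Y)\le\alpha(\alpha+1)\,c(Y).\qquad\square$$

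**Theorem 2.** *If $\mathcal L$ has no spike, then* MinCardAXp$^+(\mathcal T_{\mathcal L})$ *has a polynomial-time constant-factor approximation. If $\mathcal L$ has no pit, then so does* MinCardCXp$^+(\mathcal T_{\mathcal L})$*. Both statements hold with arbitrary nonnegative feature costs.*

*Proof.* By Corollary 1, the value functions can be evaluated in polynomial time. Apply Theorem 1 and Proposition 8. □

## 6. A language dichotomy for approximation

*Smallest $m$-Edge Subgraph* (S$m$ES) asks for a smallest set $S$ of vertices of a graph such that $e(S)\ge m$. Here $e(S)$ counts the edges with both ends in $S$.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\gamma}})$ for any $\gamma>0$. Manurangsi [6, Corollary 2] proved that under Almost-ETH, for every $\varepsilon>0$, S$m$ES on $N$ vertices has no polynomial-time $2^{(\log N)^{1-\varepsilon}}$-approximation.

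We first show that reductions may use $\mathcal L^*$ in place of $\mathcal L$.

**Proposition 9.** *Consider either kind of explanation of a positive decision. From an instance over $\mathcal L^*$ with polynomially bounded weights and optimum $k$, one can construct in polynomial time an instance over $\mathcal L$ with optimum at most $k+r|D|$. Any weak explanation of the new instance yields, in polynomial time, a weak explanation of the original that is no larger.*

*Proof.* Introduce a block $Z$ of features $z_{b,j}$, for $b\in D$ and $1\le j\le r$, where $z_{b,j}$ has value $b$ in the vector to be explained. Whenever a term has its $j$th argument fixed to $b$, put $z_{b,j}$ there instead. This gives a sum $f^\circ(\mathbf x,\mathbf z)$ of functions from $\mathcal L$.

For AXp's, use $f^\circ$ with the same threshold. If $S$ is a weak AXp for $f$, then $S\cup Z$ is one for $f^\circ$. If $S'$ is a weak AXp for $f^\circ$, then $S'\setminus Z$ is one for $f$.

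For CXp's, let $B$ be a polynomially bounded integer with $B\ge\max f^\circ-\min f^\circ$, and put $J=nB+1$. Use the score $\sum_{l=1}^Jf^\circ(\mathbf x,\mathbf z^l)$, with $J$ separate blocks, and the threshold $Jt$. Every weak CXp for $f$ remains a weak CXp.

Conversely, let $S'$ be a weak CXp of the new instance. If $|S'|>n$, return all $n$ original features. Otherwise a witness for $S'$ alters at most $n$ blocks, so its $\mathbf x$-part satisfies $Jf(\mathbf x)-nB\le Jt$. By integrality, $f(\mathbf x)\le t$. Hence the original features in $S'$ form a weak CXp. □

**Proposition 10.** *Let $\rho\ge1$ be non-decreasing. Suppose that $\mathcal L$ has a spike and* MinCardAXp$^+(\mathcal T_{\mathcal L})$ *has a polynomial-time $\rho(n)$-approximation. Then* S$m$ES *has a polynomial-time $O(\rho(N^{O(1)}))$-approximation. The same holds for pits and* MinCardCXp$^+(\mathcal T_{\mathcal L})$*.*

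*Proof.* Given a graph and $m\ge1$, form its bipartite double cover. Each vertex has a left and a right copy, and each edge has two lifts. A solution of size $k$ lifts to $2k$ vertices containing at least $2m$ edges of the cover. Conversely, a set containing $2m$ edges of the cover projects to a solution that is no larger.

Take the vertices of the cover as features. For a binary $h\in\langle\mathcal L\rangle$, let $f=\sum h(x_i,x_j)$, summed over the edges of the cover with $i$ on the left. We show that the relevant value function can be made equal to $\delta\,e(S)$ for a constant $\delta>0$.

Let $h$ be a spike, shifted so that $\min h=0$, and let $\delta=h(p',q')$. Let $\mathbf a$ equal $p'$ on the left and $q'$ on the right. Since $h\ge0$, we have $G(S)\ge\delta\,e(S)$. Setting the free features to $p$ on the left and $q$ on the right gives equality.

Now let $h$ be a pit, shifted so that $h(p,q)=0$. The functions $h(\cdot,q)$ and $h(p,\cdot)$ are nonnegative. Add a large multiple of $h(x,q)+h(p,y)$ to $h$. It remains a pit, and now takes negative values only where both added terms vanish. We may therefore choose $(p',q')$ to be a minimiser of $h$, with value $-\delta$.

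Let $\mathbf a$ equal $p$ on the left and $q$ on the right. When only $S$ may change, an edge inside $S$ contributes at least $-\delta$, and any other edge contributes at least 0. Setting $S$ to $p'$ on the left and $q'$ on the right attains all these bounds. Hence $H(S)=\delta\,e(S)$.

In either case, choose the threshold so that the weak explanations are the sets with $e(S)\ge2m$. Clear denominators, move additive constants into the threshold, and apply Proposition 9. If the S$m$ES optimum is $k$, the assumed algorithm yields a solution of size at most $\rho(N^{O(1)})\,(2k+r|D|)$. □

Theorem 2 and Propositions 3, 4 and 10 together give the dichotomy.

**Theorem 3.** *Let $\mathcal L$ be any finite language of rational-valued functions over a finite domain.*

*(a) If the minimisers of every $f\in\langle\mathcal L\rangle$ form a box (equivalently, $\mathcal L$ has no spike), then* MinCardAXp$^+(\mathcal T_{\mathcal L})$ *has a polynomial-time constant-factor approximation.*

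*(b) If every local minimum of every $f\in\langle\mathcal L\rangle$ is global (equivalently, $\mathcal L$ has no pit), then* MinCardCXp$^+(\mathcal T_{\mathcal L})$ *has a polynomial-time constant-factor approximation.*

*(c) If the condition in (a) or (b) fails, then the corresponding problem is as hard as* S$m$ES *in the sense of Proposition 10. Under Almost-ETH it has no polynomial-time $2^{(\log n)^{1-\varepsilon}}$-approximation for any $\varepsilon>0$.*

*The same statements hold for negative decisions, with the conditions applied to $-\mathcal L$.*

Below, *approximable* and *hard* refer to these two outcomes. Under Almost-ETH, a logarithmic or polylogarithmic approximation for any language can thus be improved to a constant one.

### 6.1. Boolean domains

Say that $\mathcal L$ *contains AND* if $\mathcal L^*$ contains $\mu f_{\rm AND}+\nu$ for some $\mu>0$ and some $\nu$. Define *contains OR* in the same way.

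**Corollary 2.** *Let $\mathcal L$ be a non-modular language over $\{0,1\}$. If $\mathcal L$ is neither monotone nor antitone, then all four problems are hard. If $\mathcal L$ is monotone, then:*

- MinCardAXp$^+$ *and* MinCardCXp$^-$ *are hard if $\mathcal L$ contains AND, and approximable otherwise;*
- MinCardCXp$^+$ *and* MinCardAXp$^-$ *are hard if $\mathcal L$ contains OR, and approximable otherwise.*

*The antitone case follows by exchanging 0 and 1.*

*Proof.* In the first case, $U$ contains a strictly increasing and a strictly decreasing function. Both $\mathcal L$ and $-\mathcal L$ then have core $\{0,1\}$, and Proposition 2 applies.

Let $\mathcal L$ be monotone. In a spike $h$, the point $(p',q')$ is the unique maximum, so it is $(1,1)$. Thus $h(0,0)=h(0,1)=h(1,0)$. By monotonicity, every term of positive weight satisfies these equalities too. One such term is larger at $(1,1)$, so $\mathcal L$ contains AND. The converse is immediate.

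In a pit, $(p',q')$ is the unique minimum $(0,0)$, and the same argument gives OR. Negating the functions and exchanging 0 and 1 interchanges AND and OR, which settles negative decisions. □

| function | AXp$^+$ | CXp$^+$ | AXp$^-$ | CXp$^-$ |
|---|---|---|---|---|
| $x\lor y$ | approximable | hard | hard | approximable |
| $x\land y$ | hard | approximable | approximable | hard |
| $x+y+xy$ | approximable | approximable | approximable | approximable |
| $[x\ne y]$ | hard | hard | hard | hard |

Table 1: Four boolean languages, each consisting of one function. The last is submodular.

### 6.2. Arbitrary finite domains

**Corollary 3.** *(a) If $D$ is totally ordered and every function of $\mathcal L$ is strictly increasing in each argument, then all four problems are approximable.*

*(b) If $\mathcal L$ contains all $\{0,1\}$-valued unary functions and a non-modular function, then all four problems are hard.*

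*Proof.* In (a), each $f\in\langle\mathcal L\rangle$ is strictly increasing in some features and independent of the others. So for both $f$ and $-f$, the local minima are the minimisers and form a box. In (b), both $\mathcal L$ and $-\mathcal L$ have core $D$, and Proposition 2 applies. □

Part (b) is the counterpart, for approximation, of [4, Theorem 8]. On larger domains, an approximable non-modular language need not be monotone.

**Example 2.** Let $D=\{0,1,2\}$ and $\mathcal L=\{h\}$, where

$$h=\begin{pmatrix}0&0&1\\0&0&2\\2&1&3\end{pmatrix}.$$

The last row and the last column rank 0 and 1 in opposite ways, so $h$ is not monotone for any order of $D$. In every row and column, the value 2 gives the strictly largest entry. A local minimum of $f\in\langle\mathcal L\rangle$ therefore avoids 2 on all features that occur in $f$, and $f$ is modular on $\{0,1\}^n$. A local minimum of $-f$ equals 2 on all those features. In both cases the local minima are the minimisers and form a box. Hence all four problems are approximable.

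## 7. Approximation schemes

For modular languages the optimum can be found exactly [4, Theorem 6]. We now give evidence that no other language admits ratios arbitrarily close to 1.

**Proposition 11.** *Let $\mathcal L$ be non-modular, and choose one of the two value functions. There is a sign $\delta\in\{1,-1\}$ such that for each $d$ there is a constant $W_0$ with the following property. Given a bipartite multigraph of degree at most $d$ and integer vertex weights $w_i\ge W_0$, one can construct in polynomial time an $f\in\langle\mathcal L\rangle$ and an $\mathbf a$ whose value function is $w(S)+\delta\,e(S)$. The coefficients of $f$ have bounded denominators.*

*Proof.* Let $c$ be the minimiser of $u$, and take a non-modular binary $h\in\mathcal L^*$. The function

$$h^\circ(x,y)=h(x,y)-h(x,c)-h(c,y)+h(c,c)$$

vanishes when $x=c$ or $y=c$, and is nonzero at some $(p,q)$. Scale it by a positive constant so that $h^\circ(p,q)=\delta\in\{1,-1\}$. Let $\mathbf a$ equal $p$ on the left and $q$ on the right, and put

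$$f(\mathbf x)=\sum_{(i,j)}h^\circ(x_i,x_j)+\sum_iw_i\,\frac{u(x_i)-u(c)}{u(a_i)-u(c)},$$

where the first sum runs over the edges, with $i$ on the left.

If $W_0$ is large in terms of $d$, the second sum absorbs the negated unary terms of the first, so $f\in\langle\mathcal L\rangle$. For large $W_0$, changing a feature to $c$ also never increases $f$. Hence $G(S)=w(S)+\delta\,e(S)$. Writing $\bar S$ for the complement of $S$, we also obtain

$$H(S)=f(\mathbf a)-G(\bar S)=\sum_{i\in S}(w_i+\delta\deg i)-\delta\,e(S).$$

For $H$, shift the weights by $-\delta\deg i$ and use the opposite sign. □

**Theorem 4.** *Let $\mathcal L$ be non-modular, and suppose that one of the four problems has a polynomial-time approximation scheme. Then for all fixed $\Delta$ and $\eta>0$, Densest $k$-Subgraph on $N$-vertex graphs of degree at most $\Delta$ can be approximated in polynomial time with additive error $\eta N$.*

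*Proof.* Since $-\mathcal L$ is also non-modular, we may consider a positive decision. Let $\delta$ be as in Proposition 11. Take a graph, orient its edges arbitrarily, and let $k\ge1$. Let $\ell$ be the largest number of edges inside $k$ vertices. We may assume that $\ell$ is known, by trying all values.

Create three features $v^0,v^1,v^2$ for each vertex $v$. Given a set $S$ of features, let $x_v$ and $x'_v$ be the indicators of $v^1\in S$ and $v^2\in S$. Let $y_v$ be the indicator of $v^0\in S$ if $\delta=1$, and of $v^0\notin S$ if $\delta=-1$. Define

$$\mu(S)=\sum_v\big((x_v-y_v)^2+(x'_v-y_v)^2\big),\qquad Q(S)=\sum_{(v,v')\in E}x_vy_{v'}-2\Delta\,\mu(S).$$

Expand $Q$ as a multilinear polynomial in the membership indicators of $S$. Each quadratic term joins a feature with superscript 0 to one with superscript 1 or 2, and its coefficient is $\delta$ times a positive integer. These terms form a bipartite multigraph of degree at most $9\Delta$. The linear coefficients are $O(\Delta)$. So, for an integer constant $W=W(\mathcal L,\Delta)$, Proposition 11 realises $W|S|+Q(S)$ as a value function, up to an additive constant.

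Put $s(j)=3j$ if $\delta=1$, and $s(j)=N+j$ if $\delta=-1$. With $Y=\{v:y_v=1\}$, we have

$$\big|\,|S|-s(|Y|)\,\big|\le\mu(S),\qquad Q(S)\le e(Y)-\Delta\,\mu(S). \tag{7}$$

Choose the threshold so that the weak explanations are the sets with $W|S|+Q(S)\ge Ws(k)+\ell$. The empty set is not one. An optimal $k$-set, encoded with $\mu(S)=0$, gives one of size $s(k)\le3N$.

Clear denominators, apply Proposition 9, and run the scheme with ratio $1+\varepsilon$. For large $N$ we obtain a weak explanation $S$ with $|S|\le s(k)+4\varepsilon N$. It follows that $Q(S)\ge\ell-4W\varepsilon N$. By (7), $|Y|\le k+\mu(S)+4\varepsilon N$.

Delete vertices from $Y$ until at most $k$ remain. This loses at most $\Delta(\mu(S)+4\varepsilon N)$ edges. By (7), at least $\ell-4(W+\Delta)\varepsilon N$ edges are left. Take $\varepsilon=\eta/(4(W+\Delta))$, and solve small graphs by exhaustive search. □

Rashkovits [18, Theorem 2] gives a constant multiplicative gap for Densest $k$-Subgraph with $k=N/2$ on graphs whose degrees are 12 or 13. On such graphs a random half of the vertices contains $\Omega(N)$ edges in expectation, so the additive scheme of Theorem 4 would decide this gap problem. Its NP-hardness is derived in [18, Section 3.7] from statements in the preprint [19], which we have not checked. Granting those statements and P ≠ NP, *only modular languages have an approximation scheme.* Nothing in Sections 2–6 depends on [18] or [19].

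## 8. Discussion and Conclusion

Under the hypotheses stated above, each of the four problems has exactly three levels of difficulty. Modular languages are solved exactly. Other languages without the relevant obstruction have a constant-factor approximation but no approximation scheme. All remaining languages resist even almost-polynomial ratios.

For the designer of a monotone boolean score, the rule is simple. Two features that matter only together obstruct short abductive explanations of positive decisions. Two features that fully replace each other obstruct short contrastive ones.

The dichotomy relies on the feature space being unconstrained. Take the score $\sum_{i\in I}x_i$ on boolean features, with hard constraints of the form $x_j\le x_i$, as permitted in [4, Section 5]. Then $G(S)$ counts the members of $I$ that $S$ forces to 1. This is a coverage function, so the greedy algorithm achieves a logarithmic ratio [20]. The problem also contains Set Cover, so no sublogarithmic ratio is possible unless P = NP [21]. Hard constraints thus create a level that Theorem 3 excludes, and their classification remains open.

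We have also not tried to optimise the constant in Theorem 2, which comes from finitely many cones attached to $\mathcal L$. Determining the best ratio for each approximable language is a second open problem.

## References

[1] A. Shih, A. Choi, A. Darwiche, A symbolic approach to explaining Bayesian network classifiers, in: IJCAI, 2018, pp. 5103–5111.

[2] A. Ignatiev, N. Narodytska, J. Marques-Silva, Abduction-based explanations for machine learning models, in: AAAI, 2019, pp. 1511–1519.

[3] A. Ignatiev, N. Narodytska, N. Asher, J. Marques-Silva, From contrastive to abductive explanations and back again, in: AIxIA, 2020, pp. 335–355.

[4] M. C. Cooper, J. Marques-Silva, Tractability of explaining classifier decisions, Artif. Intell. 316 (2023) 103841.

[5] R. Bar-Yehuda, Using homogeneous weights for approximating the partial cover problem, J. Algorithms 39 (2) (2001) 137–144.

[6] P. Manurangsi, Almost-polynomial ratio Almost-ETH-hardness of approximating Densest k-Subgraph, arXiv:1611.05991, version dated October 28, 2026.

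[7] C. Umans, Hardness of approximating $\Sigma_2^p$ minimization problems, in: FOCS, 1999, pp. 465–474.

[8] S. Wäldchen, J. MacDonald, S. Hauch, G. Kutyniok, The computational complexity of understanding binary classifier decisions, J. Artif. Intell. Res. 70 (2021) 351–387.

[9] A. Artelt, M. Olsen, K. Tierney, On the hardness of computing counterfactual and semi-factual explanations in XAI, Trans. Mach. Learn. Res. (2025). arXiv:2601.09455.

[10] S. Bassan, X. Huang, G. Katz, Unifying formal explanations: A complexity-theoretic perspective, in: ICLR, 2026. arXiv:2602.18160.

[11] S. Bassan, M. Moshkovitz, G. Katz, Additive models explained: A computational complexity approach, arXiv:2510.21292 (2025).

[12] J. Thapper, S. Živný, The complexity of finite-valued CSPs, J. ACM 63 (4) (2016) 37:1–37:33.

[13] V. Dalmau, A. Krokhin, R. Manokaran, Towards a characterization of constant-factor approximable finite-valued CSPs, J. Comput. Syst. Sci. 97 (2018) 14–27.

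[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (4) (1952) 263–265.

[15] A. Das, D. Kempe, Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in: ICML, 2011.

[16] I. Bogunovic, J. Zhao, V. Cevher, Robust maximization of non-submodular objectives, in: AISTATS, 2018.

[17] T. Fujito, On approximation of the submodular set cover problem, Oper. Res. Lett. 25 (4) (1999) 169–174.

[18] S. Rashkovits, Constant-factor hardness for Densest k-Subgraph from a weighted cut gap, arXiv:2612.14509 (2026).

[19] OpenAI, Constant-factor hardness of uniform sparsest cut, preprint, github.com/openai/math (2026).

[20] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (4) (1982) 385–393.

[21] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: STOC, 2014, pp. 624–633.
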